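\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{rexample}{Running example}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\drop}{\mathsf{drop}}
\newcommand{\need}{\mathsf{need}}
\newcommand{\cred}{\mathsf{cred}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\tp}{\mathsf{top}}
\newcommand{\Split}{\textup{\textsc{Split}}}
\newcommand{\Anchors}{\textup{\textsc{Anchors}}}
\newcommand{\tto}[1]{\xrightarrow{#1}}

\title{Energy B\"uchi and Parity Problems in Near-Linear Time\\
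for Unbounded or Slightly Relaxed Batteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give deterministic near-linear time algorithms for energy problems in finite
integer-weighted automata with generalized B\"uchi or parity acceptance, for any
number of priorities. If the battery is unbounded, the least initial credits of
all states are computed exactly in time $\Ot(m)$. Here $m$ is the size of the
automaton, and $\Ot$ hides factors polylogarithmic in $m$ and in the numbers of
the input. The best earlier general bound known to us is $\Ot(mn)$ for $n$
states, even without an acceptance condition. Under a weak upper bound $b$, time
$\Ot(m/\varepsilon)$ suffices to find credits which are at most the optimal ones
for capacity $b$ and which are sufficient for capacity $(1+\varepsilon)b$. As a
consequence, the least sufficient capacity has a near-linear time approximation
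scheme, and for every automaton the exact problem is solved in near-linear time
on average over $b$. Witness runs are produced in compressed form. Removing the
relaxation in the worst case would give a near-linear time algorithm for
shortest cycles in directed graphs.
\end{abstract}

\noindent\textbf{Keywords:} weighted automaton, energy problem, weak upper
bound, generalized B\"uchi acceptance, parity acceptance, near-linear time

\section{Introduction}

An energy problem asks whether a weighted automaton can run forever on a battery
which its transitions charge and drain. Such problems were introduced in
\cite{BFLMS}, both for an unbounded battery and for a \emph{weak upper bound},
a capacity above which surplus energy is lost. They have since been combined with
parity objectives \cite{CD,AMPR} and with reachability objectives \cite{HMR}, and
they reappear in the routing of electric cars \cite{DKTZ,DKTTZ}. Dziadek,
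Fahrenberg and Schlehuber-Caissier \cite{DFS} treat the version needed for model
checking, with a weak upper bound and a generalized B\"uchi or parity condition.
They solve it in polynomial time by repeated calls to a modified Bellman-Ford
algorithm.

Without weights, emptiness of such automata is decided in linear or near-linear
time, which is what makes automata-based model checking scale. To our knowledge,
nothing comparable is known once energy is added. Consider $n$ states, $m$
transitions, an unbounded battery and no acceptance condition at all. Testing one
initial credit takes time $O(mn)$ \cite{CIP}, and computing the least credits of
all states takes time $\Ot(mn)$, see \cite{BC,FSV}. Fast matrix multiplication
improves on this for dense graphs with small weights \cite{FSV}. Under a weak
upper bound, the time reported in \cite{DKTTZ} for reachability from one source
is $O(mn+n^2\log n)$. Shortest paths with negative weights can now be found in
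near-linear time \cite{BNW,HJS,Li,Duong}, but this does not settle the matter.
Applied to an energy problem, these algorithms stop at the first cycle which
gains energy. There may be many such cycles, and a run may be unable to afford
some of them.

In this paper we show that, with an unbounded battery, the least initial credits
of all states can be computed \emph{exactly} in deterministic time $\Ot(m)$, for
generalized B\"uchi conditions and for parity conditions with any number of
priorities (Theorem~\ref{th:unbounded}). Weights are integers, and $\Ot$ hides
factors polylogarithmic in $m$, the weights and the capacity. This is a special
case of a result on weak upper bounds. In time $\Ot(m/\varepsilon)$ we compute
credits which are no larger than the optimal ones for capacity $b$ and which
suffice for capacity $(1+\varepsilon)b$ (Theorem~\ref{th:main}). Only the
capacity is relaxed: the weights, the lower bound $0$ and the acceptance condition
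are respected exactly. We also show that without any relaxation the problem is at
least as hard as finding a shortest cycle in a directed graph.

Our approach rests on the \emph{drop} of a run, its largest net loss over any
stretch. We cover the automaton by a sequence of overlapping clusters, of linear
total size, which every run of small drop traverses in order. Each cluster either
has no positive cycle, so that Dijkstra's algorithm applies, or permits
recharging at each of its states. Such a cover approximates the necessary capacity
within a polylogarithmic factor. A product with coarse energy levels then reduces
the factor to $1+\varepsilon$, and repeating this step removes all error from the
credits.

Several ingredients come from earlier work. Growing overlapping balls goes back
to \cite{AP}, and our splitting procedure follows the path covers of Haeupler,
Jiang and Saranurak \cite{HJS} and the padded decompositions of Li \cite{Li}.
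These constructions use an additive path length, so balls are found by Dijkstra's
algorithm. The drop is not additive, and finding a ball is itself an energy
problem. We break this circle by doubling the length of the runs which are
covered, a device familiar from hopsets \cite{Cohen}, and we show that the errors
of successive stages add up rather than multiply. Our recursion on priorities
extends that of Tarjan \cite{Tarjan} and of King, Kupferman and Vardi \cite{KKV}
to weighted automata. Refining approximate credits to exact ones is used for
energy games in \cite{CHKN}.

The paper is organized as follows. Section~\ref{se:problems} defines the problems
and states the results. Section~\ref{se:covers} constructs covers.
Sections~\ref{se:buchi} and~\ref{se:parity} use them for B\"uchi and parity
conditions, and Section~\ref{se:credit} completes the proofs of the main theorems.
Section~\ref{se:traces} extracts witness runs, and Section~\ref{se:conclusion}
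concludes.

\begin{rexample}
A rover must take samples forever. From its base, state $1$, it can climb to a
sunny ridge $2$, recharge there, and come home through a crater $3$. It can also
visit a hill $4$ and recover the energy on the way down:
\[
  1\tto{-3}2,\qquad 2\tto{+1}2,\qquad 2\tto{-4}3,\qquad 3\tto{-2}_{\bullet}1,
  \qquad 1\tto{-5}4,\qquad 4\tto{+5}_{\bullet}1 .
\]
Transitions marked $\bullet$ deliver a sample and must occur infinitely often.
With a capacity below $5$ this is impossible. With a capacity from $5$ to $8$,
only the hill can be visited forever, and the rover needs initial credit $5$.
From capacity $9$ on, the crater route can be sustained, and credit $3$ is enough.
\end{rexample}

\section{Energy Problems in Finite Weighted Automata}
\label{se:problems}

\begin{definition}
A \emph{weighted graph} consists of finite sets $S$ of states and $T$ of
transitions. Each transition $t\colon s\to s'$ has a weight $w(t)\in\mathbb{Z}$;
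loops and parallel transitions are allowed. A \emph{weighted automaton} is a
weighted graph with one of the following conditions on infinite runs.
\begin{itemize}
\item \emph{Generalized B\"uchi:} transitions carry subsets of a finite set of
  colors. A run is accepted if it sees every color infinitely often.
\item \emph{Parity:} each transition has a priority in $\Nat$. A run is accepted
  if the largest priority which it sees infinitely often is even.
\end{itemize}
\end{definition}

We write $n$ for the number of states, $W\ge1$ for a bound on the absolute values
of the weights, and $m$ for the number of transitions, where a transition with
$k>1$ colors counts $k$ times. The algorithms first subdivide such a transition,
giving weight $0$ to all pieces but the first, so that each transition has at most
one color. Isolated states are always discarded. We may assume that each color
occurs somewhere and, after renumbering, that priorities are at most $2m$.

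Let $\rho=s_0\tto{t_1}s_1\tto{t_2}\dotsm$ be a finite or infinite run, let
$c\in\Nat$ and $b\in\Nat\cup\{\infty\}$. The \emph{energies} of $\rho$ for initial
credit $c$ and weak upper bound $b$ are $e_0=\min(b,c)$ and
$e_{i}=\min(b,e_{i-1}+w(t_i))$. As in \cite{DFS}, we call $\rho$
\emph{$(c,b)$-feasible} if all $e_i$ are non-negative.

\begin{definition}
The \emph{optimal credit} $\cred_b(s)$ is the least $c$ for which an accepted
$(c,b)$-feasible run starts in $s$, or $\infty$ if there is none. The \emph{energy
problem} for a state $s$, a credit $c$ and a bound $b$ asks whether
$\cred_b(s)\le c$.
\end{definition}

The value $\cred_b(s)$ does not increase with $b$. Acceptance does not depend on
finite prefixes, so $e_i\ge\cred_b(s_i)$ along every accepted $(c,b)$-feasible run.

A \emph{potential} of a weighted graph is a map $\pi\colon S\to\mathbb{Z}$ with
$w(t)\le\pi(s')-\pi(s)$ for all $t\colon s\to s'$. A transition is \emph{tight} if
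equality holds. We use two known algorithms. The first is negative-weight shortest
paths with the signs reversed; its randomized version is due to \cite{BNW}.

\begin{fact}[\cite{HJS,Li,Duong}]
\label{fa:potential}
Given a weighted graph, one can find either a simple cycle of positive weight or
a potential in deterministic time $m\cdot\log^{O(1)}(2mW)$.
\end{fact}

\begin{fact}[\cite{Tarjan}, see also \cite{KKV}]
\label{fa:parity}
In a graph with priorities, one can find in deterministic time $\Ot(m)$ all
transitions $t$ which lie on a cycle with no priority larger than that of $t$.
\end{fact}

\subsection*{Drops}

Write $\rho[k,i]$ for the part of $\rho$ from $s_k$ to $s_i$ and $w(\rho[k,i])$ for
its total weight. Put
\[
  \need(\rho)=\sup_{i\ge0}\,-w(\rho[0,i]),\qquad
  \drop(\rho)=\sup_{0\le k\le i}\,-w(\rho[k,i]).
\]
Induction on $i$ gives
\begin{equation}
\label{eq:energy}
  e_i=\min\Bigl(c+w(\rho[0,i]),\ \min_{0\le k\le i}\bigl(b+w(\rho[k,i])\bigr)\Bigr).
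\end{equation}
Hence $\rho$ is $(c,b)$-feasible iff $\need(\rho)\le c$ and $\drop(\rho)\le b$. We
call $\rho$ a \emph{$\delta$-run} if $\drop(\rho)\le\delta$, or equivalently, if it
is $(\delta,\delta)$-feasible. Parts of $\delta$-runs are $\delta$-runs. Reversing
a finite run does not change its drop, and
$\drop(\rho\rho')\le\drop(\rho)+\drop(\rho')$. The next lemma gives a better bound
for long concatenations.

\begin{lemma}
\label{le:subst}
Let $x,y\ge0$, and let $a_1,a_2,\dotsc$ be a finite or infinite sequence in which
every sum of consecutive terms is at least $-x$. Let $\sigma_1\sigma_2\dotsm$ be a
concatenation of finite runs with $w(\sigma_i)\ge a_i$ and $\drop(\sigma_i)\le y$.
Then its drop is at most $x+2y$.
\end{lemma}

\begin{proof}
A finite part either lies within one $\sigma_i$, or consists of a suffix of one
$\sigma_i$, some consecutive complete ones, and a prefix of the next. These three
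pieces have weights at least $-y$, $-x$ and $-y$.
\end{proof}

\subsection*{Large bounds}

A large enough battery is as good as an unbounded one. Results of this kind are
known for games \cite{CD,AMPR}; we include a proof for our setting.

\begin{lemma}
\label{le:large}
If $b\ge7nW$, then $\cred_b=\cred_\infty$.
\end{lemma}

\begin{proof}
Let $\rho$ be accepted with $\need(\rho)\le c$. The transitions which it takes
infinitely often form a strongly connected graph $J$. We first find an accepted
run in $J$ of drop at most $6nW$.

If $J$ has no positive cycle, it has a potential. All its transitions are tight,
since otherwise the weights of the prefixes of $\rho$ would tend to $-\infty$. So
every finite run in $J$ has the weight of a simple path, and a tail of $\rho$ has
drop at most $nW$. Otherwise let $\gamma$ be a positive simple cycle of $J$ at a
state $z$. For each transition $t$ of $J$ choose a closed run $\tau_t$ in $J$ at
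$z$ which contains $t$ and has fewer than $2n$ transitions. The run
$\gamma^{2nW}\tau_t$ has non-negative weight and drop at most $3nW$. Taking these
runs in turn forever gives an accepted run, of drop at most $6nW$ by
Lemma~\ref{le:subst}.

By prefixing a simple path, every state on $\rho$ starts an accepted run of drop
at most $7nW$. If $c+w(\rho[0,i])<b$ for all $i$, then $\rho$ is $(c,b)$-feasible.
Otherwise follow $\rho$ until the battery is full for the first time, and continue
with such a run.
\end{proof}

\subsection*{Results}

All algorithms below are deterministic. The notation $\Ot$ hides factors polynomial
in the logarithms of $m$, $W$ and the finite capacities involved. The three
theorems are proved in Section~\ref{se:credit}.

\begin{theorem}
\label{th:main}
Given a weighted automaton with generalized B\"uchi or parity acceptance and
$b,\Delta\in\Nat$, one can compute in time $\Ot\bigl(m(1+\frac{b}{\Delta+1})\bigr)$
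a map $\kappa\colon S\to\Nat\cup\{\infty\}$ such that
\[
  \cred_{b+\Delta}(s)\le\kappa(s)\le\cred_b(s)\qquad\text{for all } s\in S.
\]
For $\Delta=\lfloor\varepsilon b\rfloor$ with $0<\varepsilon\le1$, the time is
$\Ot(m/\varepsilon)$.
\end{theorem}

\begin{theorem}
\label{th:unbounded}
For a weighted automaton with generalized B\"uchi or parity acceptance, the values
$\cred_\infty(s)$ of all states can be computed exactly in time $\Ot(m)$. The same
holds for $\cred_b(s)$ if $b\ge7nW$.
\end{theorem}

For a state $s$ and a credit $c$, let $b^*$ be the least $b\in\Nat$ with
$\cred_b(s)\le c$, or $\infty$ if there is none. The \emph{margin} of a bound $b$ is
$g=b-b^*+1$ if $b\ge b^*$, and $g=b^*-b$ otherwise. It measures how far $b$ is
from the point at which the answer changes.

\begin{theorem}
\label{th:capacity}
Let a weighted automaton with generalized B\"uchi or parity acceptance, a state $s$
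and a credit $c$ be given.
\begin{enumerate}
\item For $0<\varepsilon\le1$, one can decide whether $b^*$ is finite and, if so,
  find an integer between $b^*$ and $(1+\varepsilon)b^*$, in time
  $\Ot(m/\varepsilon)$.
\item The energy problem for a bound $b\in\Nat$ can be solved exactly in time
  $\Ot(m(1+b/g))$, without knowing the margin $g$. For every $B$, the average of
  this time over $b\in\{0,\dotsc,B\}$ is $\Ot(m)$.
\end{enumerate}
\end{theorem}

\section{Covers}
\label{se:covers}

Throughout this section, $\delta\ge1$ is an integer and $G$ is a weighted graph
with $m\ge1$ transitions, all of weight at least $-\delta$. The degree $\deg(s)$
counts incoming and outgoing transitions. Functions on states are extended to sets
by summation.

\begin{definition}
A \emph{cover} is a sequence $\CC=(C_1,\dotsc,C_N)$ of non-empty sets of states,
called \emph{clusters}, whose union is $S$. Its size is
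$\size(\CC)=\sum_i\deg(C_i)$. A run $s_0\to s_1\to\dotsm$ \emph{follows} $\CC$ if
there are indices $i_0\le i_1\le\dotsm$ with $s_l\in C_{i_l}$ for all $l$. The cover
is \emph{$h$-good} if every $\delta$-run with fewer than $h$ transitions follows it.
\end{definition}

A transition is \emph{inside} a cluster if both its ends belong to the cluster. A
cluster is \emph{charging} if the transitions inside it contain a cycle of positive
weight, and \emph{flat} otherwise. We always store a cover together with a potential
for each flat cluster. By Fact~\ref{fa:potential} this takes time $\Ot(\size(\CC))$.

A transition is \emph{boosted} if it is inside some charging cluster. We define a
second weight function by $w_\CC(t)=\max(w(t),\delta)$ if $t$ is boosted, and
$w_\CC(t)=w(t)$ otherwise. Weights, drops and $\delta$-runs refer to $w$ unless
another weight function is named. In particular, whether a cluster is charging
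depends only on $w$.

\begin{proposition}
\label{pr:cover}
Let $L=\lceil\log_2(5m(\delta+1))\rceil$. There is an explicit $\Lambda=O(L^4)$,
increasing in $L$, such that one can compute in time $\Ot(m)$ a cover $\CC$ of size
at most $4m$ with the following properties.
\begin{enumerate}
\item Every finite or infinite $\delta$-run follows $\CC$.
\item Every transition $t$ has a \emph{realization}: a finite run with the same
  ends as $t$ which contains $t$, has weight at least $w_\CC(t)$, and has drop at
  most $\Lambda\delta$.
\end{enumerate}
\end{proposition}

\begin{rexample}
Take $\delta=5$. The run $2\to3\to1$ has drop $6$, so every $\delta$-run follows the
cover $(\{3\},\{1,4\},\{2\},\{3\})$. The cluster $\{2\}$ is charging, and its loop is
realized by taking it five times. The other clusters are flat.
\end{rexample}

\subsection*{Sweeps}

A cover allows us to explore $\delta$-runs at a cost proportional to what is found.
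The \emph{load} of a state is $\lambda(s)=\deg(s)\cdot|\{i\mid s\in C_i\}|$. Thus
$\lambda(s)\ge\deg(s)\ge1$ and $\lambda(S)=\size(\CC)$.

\begin{lemma}
\label{le:sweep}
Let $\CC$ be a cover and $X\subseteq U\subseteq S$. One can compute a set
$N^+_U(X)$ with $X\subseteq N^+_U(X)\subseteq U$, in time $\Ot(\lambda(N^+_U(X)))$,
such that the following hold.
\begin{enumerate}
\item Every state of $N^+_U(X)$ is reached from $X$ by a run whose drop for $w_\CC$
  is at most $\delta$.
\item If $\CC$ is $h$-good, then $N^+_U(X)$ contains all states of every $\delta$-run
  which starts in $X$, stays in $U$, and has at most $2h$ transitions.
\end{enumerate}
\end{lemma}

\begin{proof}
States of $U$ may carry labels $e(s)\in\{0,\dotsc,\delta\}$. At first the states of
$X$ have label $\delta$ and the others have none. Suppose that $t\colon s\to s'$ leads
from a labeled state into $U$ and that $e(s)+a\ge0$. To \emph{relax} $t$ with weight
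$a$ is to give $s'$ the label $\min(\delta,e(s)+a)$, unless it has a larger one.

To \emph{process} a cluster $C$, relax the transitions with source in $C\cap U$ until
no label changes. Use $a=\delta$ if $C$ is charging and $t$ is inside $C$, and
$a=w(t)$ otherwise. A \emph{sweep} processes $C_1,\dotsc,C_N$ in this order. Let
$N^+_U(X)$ be the set of labeled states after two sweeps.

Since $a\le w_\CC(t)$, every label is at most the final energy of a run from $X$ which
is $(\delta,\delta)$-feasible for $w_\CC$. This proves the first claim.

For the second, let $s_0\to\dotsm\to s_k$ be a run as stated, with energies $e_l$ for
credit and bound $\delta$. Its part on the positions $l<\min(h,k)$ follows $\CC$, say
with indices $i_l$. Every relaxation of $t$ gives at least the label that weight
$w(t)$ would give. By induction on $l$, the label of $s_{l+1}$ is therefore at least
$e_{l+1}$ once the first sweep has processed $C_{i_l}$. The second sweep does the same
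for the positions $h\le l<k$.

It remains to bound the time. In a flat cluster with potential $\pi$, scan the labeled
states by decreasing key $e(s)-\pi(s)$. Along a transition inside the cluster,
\[
  \min(\delta,e(s)+w(t))-\pi(s')\le e(s)-\pi(s),
\]
so every state is scanned once. This is the version of Dijkstra's algorithm described
in \cite{DKTZ}. In a charging cluster, a label can only change to $\delta$, so every
state is scanned at most twice. We visit only clusters which contain a labeled state,
using a priority queue of the pairs $(i,s)$ with $s$ labeled and $s\in C_i$. A labeled
state $s$ thus accounts for time $\Ot(\lambda(s))$.
\end{proof}

Reversing all transitions and the order of the clusters, and negating the potentials,
gives a set $N^-_U(X)$ with the corresponding properties for runs which end in $X$.

\subsection*{Doubling the length}

Put $\alpha=1/L^2$, $\eta=\alpha/7$ and $r=15L^3$. Since $\ln(4/3)>2/7$, we have
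\begin{equation}
\label{eq:eta}
  (1+2\eta)(3/4)^\alpha\le1 .
\end{equation}

\begin{lemma}
\label{le:double}
From an $h$-good cover $\CC$ of size at most $4m$ one can compute in time $\Ot(m)$ a
$2h$-good cover $\CC'$ with $\size(\CC')\le2^{1/L}\size(\CC)$. Moreover, each cluster of
$\CC'$ has a \emph{center} $z$, with runs from $z$ to each state of the cluster and from
each such state to $z$ whose drops for $w_\CC$ are at most $r\delta$.
\end{lemma}

\begin{proof}
We set $\CC'=\Split(S)$ for the following procedure. All loads and sweeps in it refer
to the old cover $\CC$.

$\Split(\emptyset)$ is the empty sequence. If $U\ne\emptyset$, pick any $z\in U$. The
\emph{forward process} computes $X_0=\{z\}$ and $X_{i+1}=N^+_U(X_i)$. It stops at the
first $i$ with $\lambda(X_{i+1})\le(1+\eta)\lambda(X_i)$ and returns $X=X_i$ and
$X'=X_{i+1}$. The \emph{backward process} does the same with $N^-_U$ and returns $Y$
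and $Y'$. Call a set \emph{small} if its load is at most $\frac34\lambda(U)$. We
interleave the elementary steps of the two processes until one of the following cases
occurs.
\begin{enumerate}
\item[(a)] The forward process has returned a small $X'$. Output
  $\Split(U\setminus X)$ followed by $\Split(X')$.
\item[(b)] The backward process has returned a small $Y'$. Output $\Split(Y')$
  followed by $\Split(U\setminus Y)$.
\item[(c)] Both have returned, and neither $X'$ nor $Y'$ is small. Output
  $\Split(U\setminus X)$, then the cluster $X'\cap Y'$ with center $z$, then
  $\Split(X'\setminus Y)$.
\end{enumerate}
All recursive calls are on proper subsets of $U$.

\emph{Centers.} Loads of non-empty sets lie between $1$ and $4m\le2^L$. A process
therefore applies Lemma~\ref{le:sweep} at most $1+2L/\eta\le r$ times. The claim on
centers follows from the first part of that lemma and the subadditivity of drops.

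\emph{Goodness.} We show by induction on $|U|$ that every $\delta$-run in $U$ with
fewer than $2h$ transitions follows $\Split(U)$. Before its first visit to $X$, such a
run is in $U\setminus X$. From that visit on it is in $X'$, by Lemma~\ref{le:sweep}.
This settles (a). Similarly, it is in $Y'$ up to its last visit to $Y$ and outside $Y$
afterwards, which settles (b). In (c), cut the run as in (a), and cut its second part
as in (b). The three parts, some of which may be absent, lie in $U\setminus X$,
$X'\cap Y'$ and $X'\setminus Y$. Runs without transitions show that $\CC'$ covers $S$.

\emph{Size.} Let $x=\lambda(U)$. We claim that the clusters of $\Split(U)$ have total
load at most $x^{1+\alpha}$. This is clear for $x\le1$. In case (a), put
$y=\lambda(X)$ and $y'=\lambda(X')$. By induction and \eqref{eq:eta}, the total is at
most
\begin{equation}
\label{eq:small}
  (x-y)^{1+\alpha}+(y')^{1+\alpha}
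  \le(x-y)x^\alpha+(1+\eta)\,y\,(3x/4)^\alpha\le x^{1+\alpha}.
\end{equation}
Case (b) is symmetric. In case (c), let $x_1,x_2,x_3$ be the loads of the three sets.
Both $X$ and $Y$ have load at least $x/4$, so $x_1,x_3\le3x/4$. Also
$x_1+x_2+x_3\le x+\lambda(X'\setminus X)+\lambda(Y'\setminus Y)\le(1+2\eta)x$. For
$x\ge2$ the total is thus at most
\begin{equation}
\label{eq:big}
  x_1^{1+\alpha}+x_2+x_3^{1+\alpha}\le(1+2\eta)\,x\,(3x/4)^\alpha\le x^{1+\alpha}.
\end{equation}
As $\deg\le\lambda$ and $\size(\CC)\le2^L$, we get
$\size(\CC')\le\size(\CC)^{1+\alpha}\le2^{1/L}\size(\CC)$.

\emph{Time.} In case (a), the forward process takes time $\Ot(\lambda(X'))$, and the
backward process has run for no longer. We keep $U$ in a balanced search tree together
with its load, and obtain $U\setminus X$ by deleting $X$ in place. So, for a
polylogarithmic $P$, the work of a call apart from its recursive calls is at most
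$P\lambda(X')$, $P\lambda(Y')$ or $Px$ in the three cases. Let $\ell(x)=1+\log_{4/3}x$.
Passing to a non-empty small set lowers $\ell$ by at least $1$. Induction with
\eqref{eq:small} and \eqref{eq:big} now bounds the time of $\Split(U)$ by
$Px^{1+\alpha}\ell(x)$, which is $\Ot(m)$ for $U=S$.
\end{proof}

\subsection*{Charging clusters}

The positive cycle in a charging cluster may have a huge drop. The next lemma shows
that this does no harm, since we can leave the cycle as soon as it has gained enough.

\begin{lemma}
\label{le:charge}
Fix any integer weight function. Let $C$ be a set of states which has a positive cycle
inside it. Suppose that some state $z$ has runs of drop at most $r\delta$ to and from
every state of $C$. Then at every $s\in C$ there is a closed run of weight at least
$2\delta$ and drop at most $(8r+2)\delta$.
\end{lemma}

\begin{proof}
Rotate the cycle so that it starts after a prefix of least weight, and call the result
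$\gamma$. All prefixes of $\gamma^\omega$ have non-negative weight. Let $\sigma$ be the
shortest one of weight at least $(4r+2)\delta$. Its proper prefixes have weights in
$[0,(4r+2)\delta)$, so $\drop(\sigma)\le(4r+2)\delta$. Go from $s$ via $z$ to the start
of $\sigma$, follow $\sigma$, and return via $z$ to $s$. Each of the four connecting
runs has drop at most $r\delta$, and hence weight at least $-r\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:cover}]
Let $\CC_0$ consist of all singletons, in any order. It is $1$-good and has size $2m$.
Lemma~\ref{le:double} gives covers $\CC_1,\dotsc,\CC_L$, where $\CC_k$ is $2^k$-good and
has size at most $2^{k/L}\cdot2m\le4m$. We return $\CC=\CC_L$.

To test whether a run follows $\CC$, one may choose indices greedily: $i_0$ is the least
index with $s_0\in C_{i_0}$, and $i_{l}$ is the least index not below $i_{l-1}$ with
$s_l\in C_{i_l}$. Suppose that this fails on some $\delta$-run, and take a shortest one,
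$s_0\to\dotsm\to s_k$. Let $e_l$ be its energies for credit and bound $\delta$. The
triples $(s_l,i_l,e_l)$ with $l<k$ are distinct, since cutting out the part between two
equal triples would give a shorter example. Hence $k\le4m(\delta+1)<2^L$, although
$\CC$ is $2^L$-good. This contradiction proves the first property, for finite and
infinite runs.

For the second, put $w_k=w_{\CC_k}$ and $w_{-1}=w$, so that $w_k\ge w$ for all $k$. Let
$y=(8r+3)\delta$. For $0\le k\le L$ and each transition $t$ we define a run
$\sigma_k(t)$ which has the same ends as $t$, contains $t$, and satisfies
\[
  w_{k-1}(\sigma_k(t))\ge w_k(t),\qquad
  \sigma_k(t)\text{ has drop at most $y$ for $w_{k-1}$}.
\]
If $t$ is not boosted in $\CC_k$, take $\sigma_k(t)=t$. Otherwise $t$ is inside a
charging cluster of $\CC_k$, whose positive cycle is also positive for $w_{k-1}$. This
cluster has a center for $w_{k-1}$, by Lemma~\ref{le:double} if $k\ge1$ and trivially if
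$k=0$. Let $\sigma_k(t)$ be the closed run of Lemma~\ref{le:charge} at the source of $t$,
followed by $t$. Its weight for $w_{k-1}$ is at least $2\delta+w(t)\ge w_k(t)$.

Now start from $t$ and apply the substitutions $\sigma_L,\dotsc,\sigma_0$ in turn.
Applying $\sigma_k$ and passing from $w_k$ to $w_{k-1}$ does not decrease the weight. By
Lemma~\ref{le:subst}, it increases the drop by at most $2y$. The result is a realization
of $t$ with $\Lambda=1+2(L+1)(8r+3)$.
\end{proof}

\section{B\"uchi Condition}
\label{se:buchi}

Let $\Win_x$ be the set of states which start an accepted run of drop at most $x$. In
this section and the next we approximate these sets.

\begin{proposition}
\label{pr:gap}
Given a weighted automaton with generalized B\"uchi or parity acceptance and an integer
$\delta\ge1$, one can compute in time $\Ot(m)$ a set $R$ with
$\Win_\delta\subseteq R\subseteq\Win_{\Gamma\delta}$. Here $\Gamma=O(L^5)$ is an explicit
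integer, increasing in $L=\lceil\log_2(5m(\delta+1))\rceil$.
\end{proposition}

Transitions of weight below $-\delta$ occur in no $\delta$-run, and we delete them.

\subsection*{Reduction to anchors}

A set $F$ of transitions is a set of \emph{$x$-anchors} if every accepted $\delta$-run
uses a transition of $F$, and every transition of $F$ starts an accepted run of drop at
most $x$.

\begin{lemma}
\label{le:anchor}
Given a set of $x$-anchors, one can compute in time $\Ot(m)$ a set $R$ with
$\Win_\delta\subseteq R\subseteq\Win_{x+(2\Lambda+1)\delta}$.
\end{lemma}

\begin{proof}
Take the cover $\CC$ of Proposition~\ref{pr:cover}, let $X$ be the set of sources of the
anchors, and put $R=N^-_S(X)$. The cover is $h$-good for every $h$, so
$\Win_\delta\subseteq R$ by Lemma~\ref{le:sweep}. Every state of $R$ has a run to $X$ of
drop at most $\delta$ for $w_\CC$. Replace its transitions by their realizations. By
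Lemma~\ref{le:subst} the result has drop at most $(2\Lambda+1)\delta$. Then append the
accepted run of an anchor.
\end{proof}

\subsection*{Cells and core}

Fix a cover as in Proposition~\ref{pr:cover}. For a flat cluster with potential $\pi$ and
an integer $j$, consider the tight transitions inside the cluster whose two ends have
potentials in $[j\delta,(j+2)\delta)$. If there are any, we call the graph which they form
a \emph{cell}. Each potential value lies in two such intervals, so the cells have total
size $O(m)$.

The \emph{core} consists of the transitions which lie on a cycle of boosted transitions.
It is a disjoint union of strongly connected graphs. Cells and core are computed in time
$\Ot(m)$.

\begin{lemma}
\label{le:tail}
\begin{enumerate}
\item Every infinite $\delta$-run has a tail which lies in one cell or in the core.
\item Every run in a cell has drop at most $2\delta$.
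\item Replacing the transitions of a run in the core by their realizations gives a run of
  drop at most $2\Lambda\delta$. Each of these realizations has weight at least $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
An infinite $\delta$-run follows the cover, so it eventually stays in one cluster. Take a
tail in that cluster in which every transition occurs infinitely often. If the cluster is
charging, this tail lies in the core. If it is flat, all transitions of the tail are tight,
as its weight would otherwise tend to $-\infty$. For any two states $s,s'$ of the tail, some
part of it leads from $s$ to $s'$, so $\pi(s')-\pi(s)\ge-\delta$. The tail therefore lies in
a cell.

The second claim holds because a finite run in a cell has the weight $\pi(s')-\pi(s)$ given
by its ends. The third follows from Lemma~\ref{le:subst} with all $a_i=\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:gap} for generalized B\"uchi conditions]
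Compute the strongly connected components of each cell and of the core. Let $F$ contain the
transitions of those components in which all colors occur. By Lemma~\ref{le:tail}, every
accepted $\delta$-run uses a transition of $F$.

Conversely, each $t\in F$ starts an infinite run which stays in its component and takes all
transitions of the component infinitely often. In a cell, this run has drop at most $2\delta$.
In the core, we replace its transitions by their realizations, which loses no color. So $F$ is
a set of $2\Lambda\delta$-anchors, and Lemma~\ref{le:anchor} applies.
\end{proof}

\begin{rexample}
In the cover above, the core is the loop at state $2$, which has no color. With $\pi(1)=5$ and
$\pi(4)=0$, the cycle $1\to4\to1$ is a cell. Its two transitions are the anchors.
\end{rexample}

\section{Parity Condition}
\label{se:parity}

For parity conditions, a realization may bring in a large odd priority. One could compute a
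separate cover for each priority, but there may be $m$ of them. We avoid this factor by
splitting at a median priority. Below it, the cells can be dealt with at once, and only the
core needs further attention. Above it, the core is merely a source of energy and can be
contracted.

Call an infinite run a \emph{run of type $q$} if it has no priority above $q$ and sees $q$
infinitely often. The procedure $\Anchors(G,I)$ takes a graph $G$ with priorities and with
weights at least $-\delta$, and an interval $I$ of integers. It returns $\emptyset$ if $I$ is
empty or $G$ has no transitions. Otherwise, let $p$ be a median of $I$, and let $G_p$ consist
of the transitions of priority at most $p$. The procedure computes the cover of
Proposition~\ref{pr:cover} for $G_p$, with its cells and its core $K$. (If $G_p$ is empty, there
are no cells and $K$ is empty.) It returns the union of four sets:
\begin{enumerate}
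\item the transitions of an even priority $q\in I$ which lie, in some cell, on a cycle with no
  priority above $q$;
\item if $p$ is even, the transitions of priority $p$ in $K$;
\item $\Anchors(K,\{q\in I\mid q<p\})$, where $K$ keeps the weights of $G$;
\item $\Anchors(G/K,\{q\in I\mid q>p\})$.
\end{enumerate}
Here $G/K$ is obtained from $G$ by deleting the transitions of $K$ and merging the states of
each component of $K$ into one state. A remaining transition $t$ gets weight
$\max(w(t),\delta)$ if its source was a state of $K$, and keeps its weight otherwise.
Transitions keep their names and priorities.

\begin{lemma}
\label{le:parity}
Let $F=\Anchors(G,I)$, and let $d$ bound the depth of the recursion.
\begin{enumerate}
\item[(a)] For even $q\in I$, every $\delta$-run of type $q$ in $G$ uses a transition of $F$.
\item[(b)] Every $t\in F$ starts a run in $G$ of some even type $q\in I$ and of drop at most
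  $(2\Lambda+(8\Lambda+2)d)\,\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the recursion. No graph in it has more transitions than $G$, so one value
of $\Lambda$ serves for all calls.

(a) Let $\rho$ be a $\delta$-run of type $q$. If $q\le p$, then $\rho$ lies in $G_p$, and by
Lemma~\ref{le:tail} it has a tail in a cell or in $K$. In a cell, it meets the first set. In
$K$, it meets the second set if $q=p$ and the third if $q<p$.

If $q>p$, delete the transitions of $K$ from $\rho$. None of them has priority $q$, so we obtain
a run $\rho'$ of type $q$ in $G/K$. Compare the energies of the two runs for credit and bound
$\delta$. After each retained transition $t$, the energy of $\rho'$ is at least that of $\rho$.
Indeed, if the source of $t$ is a state of $K$, then $t$ fills the battery in $G/K$. If it is not,
then $t$ is the first transition of $\rho$ or its predecessor was retained too, and induction
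along the run applies. Thus $\rho'$ is a $\delta$-run, and it meets the fourth set.

(b) For the first set, repeat the cycle in the cell forever. For the second, repeat a cycle
through $t$ in $K$ and insert realizations. These lie in $G_p$, so the run has type $p$; take
its suffix from an occurrence of $t$. In both cases Lemma~\ref{le:tail} bounds the drop by
$2\Lambda\delta$. The third set is covered by induction, as $K$ is a subgraph of $G$.

For the fourth, fix a root in each component of $K$. For each state $s$ of $K$, choose a run in
$K$ with at least two transitions from its root to $s$, and a run in $K$ from $s$ to the root.
Inserting realizations turns these into runs $\mu_s$ and $\nu_s$ of $G_p$. Both have drop at most
$2\Lambda\delta$, and $w(\mu_s)\ge2\delta$, $w(\nu_s)\ge0$. For the other states, let $\mu_s$ and
$\nu_s$ be empty.

By induction, $t$ starts a suitable run of even type $q>p$ in $G/K$. Replace each of its
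transitions $u$, which leads from $s$ to $s'$ in $G$, by $\mu_s\,u\,\nu_{s'}$. These pieces fit
together to a run of type $q$ in $G$. Each piece has drop at most $(4\Lambda+1)\delta$, and its
weight is at least that of $u$ in $G/K$. By Lemma~\ref{le:subst}, the drop grows by at most
$(8\Lambda+2)\delta$. Omitting the initial piece $\mu_s$ gives a run which starts with $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:gap} for parity conditions]
Call $\Anchors$ on the whole automaton with $I=\{0,\dotsc,2m\}$. The depth is $O(L)$. Every
accepted run has a tail of even type, so Lemma~\ref{le:parity} shows that the result is a set of
$O(L\Lambda)\delta$-anchors. By Proposition~\ref{pr:cover} and Fact~\ref{fa:parity}, the work of
one call is near-linear in its number of transitions. The graphs $K$ and $G/K$ partition the
transitions of $G$, so each level of the recursion takes time $\Ot(m)$. Now apply
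Lemma~\ref{le:anchor}.
\end{proof}

\section{Computing the Optimal Credit}
\label{se:credit}

Proposition~\ref{pr:gap} loses a factor $\Gamma$. To make this loss harmless, we record the
energy up to a multiple of $\delta$ in the state, and apply the proposition only to the remainder.

Fix an automaton $A$ and numbers $b,\Delta$ as in Theorem~\ref{th:main}. We may assume
$\Delta\le b$. Call a pair of maps $\lo,\hi\colon S\to\Nat\cup\{\infty\}$ an \emph{estimate} if
\[
  \lo\le\hi,\qquad\lo\le\cred_b,\qquad\cred_{b+\Delta}\le\hi .
\]
The constant maps $0$ and $\infty$ form an estimate, and our goal is one with $\lo=\hi$.

\subsection*{The level automaton}

Let an estimate and an integer $1\le\delta\le b+1$ be given, and put $\tp(s)=\min(b,\hi(s))$. The
\emph{level automaton} $H$ has a sink $\top$ and the states $(s,j)$ with $\lo(s)<\infty$ and
\[
  \lfloor\lo(s)/\delta\rfloor\le j\le\lfloor\tp(s)/\delta\rfloor .
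\]
It has the following transitions.
\begin{itemize}
\item Let $t\colon s\to s'$ be a transition of $A$. Two states $(s,j)$ and $(s',j')$ are joined by
  a copy of $t$ if $j'=\lfloor\min(\tp(s'),e+w(t))/\delta\rfloor$ for some integer $e$ with
  $\lfloor e/\delta\rfloor=j$. The copy has the color or priority of $t$ and the weight
  $w(t)+(j-j')\delta$.
\item If $\hi(s)\le b$, a transition of weight $0$ leads from $(s,\lfloor\hi(s)/\delta\rfloor)$
  to $\top$.
\item The sink has an uncolored loop and a loop for each color, all of weight $0$. In the parity
  case, all transitions into $\top$ have priority $0$.
\end{itemize}
For given $t$ and $j$ there are at most two values of $j'$. So $H$ has $O(m(b+1))$ transitions, and
we can fix a single $\Gamma=O(\log^5(m(b+2)))$ for which Proposition~\ref{pr:gap} holds on all level
automata. Put $x_\delta=\Gamma\delta$ for $\delta>1$, and $x_1=0$. Let
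$E_\delta=x_\delta+\delta-1$. Note that $E_1=0$ and $E_\delta\le(\Gamma+1)\delta$.

\begin{lemma}
\label{le:refine}
Suppose that $E_\delta\le\Delta$, and let $R$ be the set of Proposition~\ref{pr:gap} for $H$ and
$\delta$. Then
\[
  \lo'(s)=\min\{j\delta\mid(s,j)\in R\},\qquad\hi'(s)=\lo'(s)+E_\delta
\]
is an estimate, where $\min\emptyset=\infty$.
\end{lemma}

\begin{proof}
We first show $\lo'\le\cred_b$. Let $c=\cred_b(s)$ be finite, and take an accepted $(c,b)$-feasible
run from $s$, with states $s_i$, transitions $t_i$ and energies $e_i$. Let $k$ be the first index
with $e_k\ge\hi(s_k)$, or $k=\infty$ if there is none. For $i\le k$ write
\[
  e_i'=\min(e_i,\hi(s_i))=j_i\delta+f_i,\qquad 0\le f_i<\delta .
\]
Since $e_i\ge\cred_b(s_i)\ge\lo(s_i)$, we have $\lo(s_i)\le e_i'\le\tp(s_i)$. For $i<k$ we have
$e_i'=e_i$, and so $e_{i+1}'=\min(\tp(s_{i+1}),e_i'+w(t_{i+1}))$. The pairs $(s_i,j_i)$ therefore
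form a run of $H$. The weight of its transition from position $i$ is at least $f_{i+1}-f_i$, so
its drop is below $\delta$. If $k$ is finite, then $e_k'=\hi(s_k)\le b$, and we continue into the
sink and through its loops. In both cases $(s,j_0)$ starts an accepted $\delta$-run. Hence it
belongs to $R$, and $\lo'(s)\le j_0\delta\le c$.

We now show $\cred_{b+\Delta}\le\hi'$. A state $(s,j)\in R$ starts an accepted run of $H$ with drop
at most $x_\delta$. For $\delta=1$ this holds because all weights of $H$ are then non-negative. Let
$(s_i,j_i)$ be the states of this run outside the sink, and let $\rho$ be its projection to $A$. Then
\[
  w(\rho[k,i])\ge(j_i-j_k)\delta-x_\delta\qquad\text{for } k\le i .
\]
Use the credit $j\delta+E_\delta$ and the bound $b+\Delta$. Since
$b+\Delta\ge j_k\delta+E_\delta$ for every $k$, equation \eqref{eq:energy} gives
$e_i\ge j_i\delta+\delta-1\ge0$ for every $i$. If the sink is never entered, $\rho$ is accepted and
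feasible. If it is entered from $(s_i,j_i)$, then $e_i\ge\hi(s_i)\ge\cred_{b+\Delta}(s_i)$, and
$\rho$ can be extended to an accepted feasible run.
\end{proof}

\subsection*{Algorithm complexity}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\delta_0\ge1$ be the largest power of two with $(\Gamma+1)\delta_0\le\Delta$, or $\delta_0=1$
if there is none. Then $\delta_0\ge(\Delta+1)/(2\Gamma+2)$. Start from the estimate $(0,\infty)$ and
apply Lemma~\ref{le:refine} with $\delta=\delta_0,\delta_0/2,\dotsc,1$. The condition
$E_\delta\le\Delta$ holds in every round. After the last round $\lo=\hi$, and we return this map
as $\kappa$.

In the first round, each state of $A$ has at most $1+b/\delta_0$ levels. In a later round, a state
with finite $\lo(s)$ satisfies $\hi(s)-\lo(s)=E_{2\delta}\le2(\Gamma+1)\delta$, so it has $O(\Gamma)$
levels. There are $O(\log(b+2))$ rounds, and each takes time near-linear in the size of its level
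automaton.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unbounded}]
Apply Theorem~\ref{th:main} with $b=\Delta=7nW$. By Lemma~\ref{le:large}, both bounds on $\kappa$
equal $\cred_\infty$, and so does $\cred_{b'}$ for every $b'\ge7nW$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:capacity}]
Say that $b$ \emph{passes} if Theorem~\ref{th:main} with $\Delta=\lfloor\varepsilon b\rfloor$ returns
$\kappa(s)\le c$. Every $b\ge b^*$ passes, and if $b$ passes, then
$b^*\le b+\lfloor\varepsilon b\rfloor$. By Lemma~\ref{le:large}, $b^*$ is finite iff $7nW$ passes.
In that case, bisection finds a $b$ which passes such that $b=0$ or $b-1$ does not pass. Then
$b\le b^*$, and we return $b+\lfloor\varepsilon b\rfloor$.

For the second claim, try $\Delta=b,\lfloor b/2\rfloor,\lfloor b/4\rfloor,\dotsc,0$. Apply
Theorem~\ref{th:main} to the bound $b-\Delta$, and answer yes if $\kappa(s)\le c$. Apply it to the
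bound $b$, and answer no if $\kappa(s)>c$. Both answers are correct, and one of them is given as
soon as $\Delta<g$. Every value of $\Delta$ after the first thus satisfies $\Delta+1\ge g/2$, which
gives the time bound. Each finite margin belongs to at most two values of $b$, so the sum of $b/g$
over $b\le B$ is $O(B\log(B+2))$.
\end{proof}

\subsection*{The role of the relaxation}

The following reduction shows what a near-linear algorithm for $\Delta=0$ would entail. It develops
the example of \cite{DFS} in which a feasible cycle is hidden behind cycles with higher exit energies.

\begin{proposition}
\label{pr:hard}
Let a directed graph with $n$ vertices, $m$ edges and positive integer lengths be given, together
with $D\in\Nat$. With $O(m+n)$ arithmetic operations one can construct a weighted graph with $O(n)$
states and $O(m+n)$ transitions, and a state $s$, such that for $b=(n+1)(D+1)$ an infinite
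$(b,b)$-feasible run starts in $s$ iff the given graph has a cycle of length at most $D$.
\end{proposition}

\begin{proof}
Put $Q=D+1$. Take a state $s$ and states $u_i,v_i,z_i$ for each vertex $i\in\{1,\dotsc,n\}$. For all
vertices $i$ and all edges $(i,j)$ of length $\ell\le D$, add
\[
  s\tto{0}z_i,\qquad z_i\tto{iQ+D-\ell-b}u_j,\qquad u_i\tto{-\ell}u_j,\qquad
  u_i\tto{-iQ}v_i\tto{+b}z_i .
\]
A feasible run enters each $z_i$ with a full battery. If it then follows a non-empty path of length
$\ell$ from $i$ to $j$, it reaches $u_j$ with energy $iQ+D-\ell$. It can move on to $z_j$ only if
$iQ+D-\ell\ge jQ$. This forces $j\le i$, and for $j=i$ it means $\ell\le D$. Lengths are positive, so
an infinite feasible run visits the states $z_i$ infinitely often. Their indices are eventually
constant, which yields a cycle of length at most $D$. Conversely, such a cycle through $i$ gives a
feasible run from $z_i$ to $z_i$, which can be repeated forever.
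\end{proof}

An exact algorithm with worst-case time $\Ot(m)$ for all $b$ would thus compute the length of a
shortest cycle, and in particular detect triangles, in near-linear time. This holds even without an
acceptance condition. It would go far beyond the recent subcubic algorithm for all-pairs shortest
paths \cite{AV}.

\section{Trace Extraction}
\label{se:traces}

A witness may have to repeat a loop a number of times comparable to the capacity, so we output it in
compressed form. A \emph{straight-line program} is a list of rules, each of which defines a finite run
as the empty run, a single transition, or the concatenation of two runs defined earlier.

\begin{theorem}
\label{th:trace}
In the setting of Theorem~\ref{th:main}, let $s$ be a state with $\kappa(s)<\infty$. Within the same
time bound one can compute a straight-line program for finite runs $\gamma_1,\gamma_2$ such that
$\gamma_1\gamma_2^\omega$ starts in $s$, is accepted, and is $(\kappa(s),b+\Delta)$-feasible.
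\end{theorem}

\begin{proof}
We record the runs constructed in the proofs above. A concatenation costs one rule, and a $k$-th
power costs $O(\log(k+2))$ rules. To substitute runs defined by one program for the transitions in
another, it suffices to join the two lists of rules.

In a sweep, store with each label a run which justifies it. This adds one rule per successful
relaxation. When a process of $\Split$ begins a new pair of sweeps, its source states keep the runs
from or to $z$ which they already have. The runs from and to all centers are thus defined by $\Ot(m)$
rules. The run $\sigma$ of Lemma~\ref{le:charge} is a power of a simple cycle followed by a prefix of
it, and both are found from the prefix weights by division. So the substitutions $\sigma_k$, and with
them all realizations, are defined by $\Ot(m)$ rules.

In a strongly connected graph, spanning trees from and to a root define runs between the root and all
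states with linearly many rules. They give a closed run through all transitions of a component in
Section~\ref{se:buchi}, and the runs $\mu_s,\nu_s$ in Section~\ref{se:parity}. For a single anchor in
the first or second set of $\Anchors$, the required cycle is found by graph search. Each level of the
recursion above it contributes at most one substitution. Any one anchor $t$ therefore has a witness
of the form $t\gamma\gamma'^{\,\omega}$ with a program of near-linear size. Adding the prefix from
Lemma~\ref{le:anchor} gives a lasso for any one state of $R$.

Apply this in the last round of Section~\ref{se:credit}, and project the lasso to $A$. If it avoids the
sink, we are done. Otherwise its projection is a finite run, which ends in a state $s'$ with energy at
least the value $\hi(s')$ of the preceding round. We find $s'$ by one pass over the program and append
the witness for $s'$ from that round. In the first round the sink is unreachable, so this stops after at
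most one extraction per round.
\end{proof}

\section{Conclusion}
\label{se:conclusion}

Up to polylogarithmic factors, adding an unbounded battery to a generalized B\"uchi or parity automaton
does not raise the cost of checking emptiness, even when all optimal credits are required. The same is
true of a bounded battery if its capacity may be exceeded by a fixed percentage, or if it is a fixed
percentage away from the least sufficient capacity. By Proposition~\ref{pr:hard}, the remaining
instances encode the shortest cycle problem.

We have not tried to keep the logarithmic factors small, and we make no claim about the practical
performance of the algorithms in their present form. The running times are also polynomial, rather than
linear, in the number of bits of a weight. It would be interesting to reduce both, and to know whether
covers can handle Streett conditions with arbitrarily many pairs in near-linear time.

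\begin{thebibliography}{99}

\bibitem{AV} J.~Alman and V.~Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via
triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

\bibitem{AMPR} G.~Amram, S.~Maoz, O.~Pistiner, and J.~O. Ringert. Energy $\mu$-calculus: Symbolic
fixed-point algorithms for $\omega$-regular energy games. arXiv:2005.00641, 2020.

\bibitem{AP} B.~Awerbuch and D.~Peleg. Sparse partitions. In \emph{FOCS}, 1990.

\bibitem{BNW} A.~Bernstein, D.~Nanongkai, and C.~Wulff-Nilsen. Negative-weight single-source shortest
paths in near-linear time. In \emph{FOCS}, 2022.

\bibitem{BFLMS} P.~Bouyer, U.~Fahrenberg, K.~G. Larsen, N.~Markey, and J.~Srba. Infinite runs in weighted
timed automata with energy constraints. In \emph{FORMATS}, 2008.

\bibitem{BC} L.~Brim and J.~Chaloupka. Using strategy improvement to stay alive. \emph{Int. J. Found.
Comput. Sci.}, 23(3):585--608, 2012.

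\bibitem{CD} K.~Chatterjee and L.~Doyen. Energy parity games. \emph{Theor. Comput. Sci.}, 458:49--60, 2012.

\bibitem{CHKN} K.~Chatterjee, M.~Henzinger, S.~Krinninger, and D.~Nanongkai. Polynomial-time algorithms
for energy games with special weight structures. \emph{Algorithmica}, 70(3), 2014.

\bibitem{CIP} K.~Chatterjee, R.~Ibsen-Jensen, and A.~Pavlogiannis. Faster algorithms for quantitative
verification in constant treewidth graphs. In \emph{CAV}, 2015. arXiv:1504.07384.

\bibitem{Cohen} E.~Cohen. Polylog-time and near-linear work approximation scheme for undirected shortest
paths. \emph{J. ACM}, 47(1), 2000.

\bibitem{DKTTZ} D.~Dorfman, H.~Kaplan, R.~E. Tarjan, M.~Thorup, and U.~Zwick. Faster all-pairs optimal
electric car routing. arXiv:2505.00728, 2025.

\bibitem{DKTZ} D.~Dorfman, H.~Kaplan, R.~E. Tarjan, and U.~Zwick. Optimal energetic paths for electric
cars. In \emph{ESA}, 2023. Preliminary version arXiv:2305.19015.

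\bibitem{Duong} K.~Duong. Size-sensitive padded decompositions for faster deterministic negative-weight
shortest paths. arXiv:2609.05590, 2026.

\bibitem{DFS} S.~Dziadek, U.~Fahrenberg, and P.~Schlehuber-Caissier. $\omega$-regular energy problems.
arXiv:2205.04392.

\bibitem{FSV} S.~Forster, A.~Skarlatos, and T.~de~Vos. Fast algorithms for energy games in special cases.
arXiv:2307.08442, 2023.

\bibitem{HJS} B.~Haeupler, Y.~Jiang, and T.~Saranurak. Deterministic negative-weight shortest paths in
nearly linear time via path covers. arXiv preprint, 2025.

\bibitem{HMR} L.~H\'elou\"et, N.~Markey, and R.~Raha. Reachability games with relaxed energy constraints.
arXiv:1909.07653, 2019.

\bibitem{KKV} V.~King, O.~Kupferman, and M.~Y. Vardi. On the complexity of parity word automata. In
\emph{FoSSaCS}, 2001.

\bibitem{Li} J.~Li. Deterministic padded decompositions and negative-weight shortest paths. arXiv
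preprint, 2025.

\bibitem{Tarjan} R.~E. Tarjan. An improved algorithm for hierarchical clustering using strong components.
\emph{Inf. Process. Lett.}, 17(1):37--41, 1983.

\end{thebibliography}

\end{document}
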